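\documentclass{article}

\usepackage{amsmath, amssymb, amsthm, bbm, booktabs, enumitem, natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hK}{\widehat{K}_n}
\newcommand{\tK}{\widetilde{K}_n}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate,1]{label={(\alph*)}}

\title{Probabilistic Recalibration: When Classification Turns into Regression}
\author{Claude}
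\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Forecasts of binary outcomes are commonly recalibrated by isotonic regression, and forecasts of continuous outcomes by the empirical distribution of the probability integral transform (PIT). For ordinal and count outcomes the first method does not apply, and the second fails to produce calibrated forecasts. We show that both are instances of a single tuning-free procedure, in which the PIT is treated as an interval-censored observation. Our first main result is a Dvoretzky--Kiefer--Wolfowitz inequality for all types of real-valued outcomes: after training on $n$ cases, the recalibrated forecast is probabilistically calibrated up to an error of order $n^{-1/2}$, with a universal constant and without regularity conditions. Our second main result locates the border between classification and regression. For outcomes with effectively $k$ ordered classes, and subject to a smoothness condition, the error of the fitted reliability curve is asymptotically the sum of a normal variable of order $n^{-1/2}$ and an independent Chernoff variable of order $(nk^2)^{-1/3}$. No estimator has a faster rate. Thus, the transition occurs at $k \asymp n^{1/4}$. Without the smoothness condition it moves to $k \asymp n^{1/2}$.
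\end{abstract}

\tableofcontents

\section{Introduction}

A probabilistic forecast that fails a calibration check is often repaired by passing its probabilities through an increasing map that has been fitted to past cases. The graph of this map also serves as a diagnostic display. For binary outcomes, the map is found by isotonic regression \citep{Zadrozny2002}, and its graph is the reliability diagram of \citet{Dimitriadis2021}. For continuous outcomes, it is the empirical distribution function of the probability integral transform (PIT), as in \citet{Diebold1999} and \citet{Kuleshov2018}. The two estimates behave very differently. The first converges at the rate $n^{-1/3}$ with Chernoff's distribution as its limit, and the second at the rate $n^{-1/2}$ with a normal limit.

\citet{Resin2026} organize the notions of calibration for classification and regression into hierarchies, with ordinal and count data linking the two settings. Probabilistic calibration, that is, uniformity of the randomized PIT, is meaningful across this entire range. It is the standard requirement for continuous outcomes, and for binary outcomes it is equivalent to auto-calibration \citep[Theorem 2.11]{Gneiting2013}. Their study concerns population quantities, and it points to recalibration and statistical inference as further tasks. Two questions arise. Can one procedure achieve probabilistic calibration for every type of outcome, with a guarantee that does not depend on the type? And how many ordered classes does it take until a classification problem behaves like a regression problem?

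We answer both questions. An outcome $Y$ locates its PIT only within the interval from $F(Y-)$ to $F(Y)$, and we recalibrate with the nonparametric maximum likelihood estimate for these intervals. Theorem \ref{thm:DKW} shows that the out-of-sample PIT is then uniform up to an error of order $n^{-1/2}$, uniformly over discrete, continuous, and mixed outcomes. Theorem \ref{thm:limit} concerns the fitted curve $\hK$ itself. If the class probabilities are of order $1/k$ and $K_0$ is the population curve, then, subject to regularity conditions,
\begin{align} \label{eq:intro}
\hK(u) - K_0(u) \approx \left( \frac{K_0(u) (1 - K_0(u))}{n} \right)^{1/2} \cN + \left( \frac{4}{n D_n} \right)^{1/3} \cZ .
\end{align}
Here $D_n \asymp k^2$ is explicit, $\cN$ is standard normal, and $\cZ$ is an independent Chernoff variable. The regression term and the classification term balance at $k \asymp n^{1/4}$.

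The estimator is due to \citet{Turnbull1976}, and its optimality conditions are classical \citep{Groeneboom1992, Gentleman1994}. \citet{Liu2024} use the same type of likelihood to estimate the link in ordered response models. To our knowledge, its role in probabilistic recalibration has not been noted. Distribution-free guarantees of order $n^{-1/2}$ are available at the two ends of the range, from \citet{DKW1956} for continuous outcomes and from \citet{Rossellini2025} for the cutoff calibration error of isotonic regression. Conformal predictive systems \citep{Vovk2019} attain exact validity by issuing a band of distribution functions, and \citet{Allen2025} trace such guarantees to in-sample calibration. For a single predictive distribution, good in-sample properties need not entail uniform PITs on new cases, as \citet{Biegert2026} show for isotonic distributional regression.

In the language of survival analysis, our $k$ is the number of inspections per subject. Chernoff limits are known for one inspection \citep{Groeneboom1992} and for two separated inspections \citep{Groeneboom1996}, and \citet{Schick2000} prove consistency for a random number of inspections. \citet{Tang2012} find a different boundary phenomenon when a single inspection lies on a grid. We are not aware of a limit theorem in which the number of inspections grows.

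Section \ref{sec:recalibration} introduces the procedure and proves the distribution-free guarantee. Section \ref{sec:bridge} states the limit theorem along with matching lower bounds, and Section \ref{sec:discussion} discusses extensions and limitations. Longer proofs are collected in Appendices \ref{app:proofs} and \ref{app:limit}.

\section{Recalibration for real-valued outcomes} \label{sec:recalibration}

Let $\Q$ be the joint law of a random cumulative distribution function (cdf) $F$ and a real-valued outcome $Y$. With $U$ standard uniform and independent of everything else, the randomized PIT is
\[
Z_F = F(Y-) + U \left( F(Y) - F(Y-) \right).
\]
The forecast is \emph{probabilistically calibrated} if $Z_F$ is standard uniform, and \emph{auto-calibrated} if $F$ is the conditional cdf of $Y$ given $F$. The training cases $(F_1, Y_1), \ldots, (F_n, Y_n)$ and the new case $(F,Y)$ are independent with law $\Q$. Probabilities are understood as outer probabilities where necessary.

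\subsection{PIT intervals and the reliability curve}

Let $F^{-1}(u) = \inf \{ y : F(y) \geq u \}$. The \emph{PIT interval} is
\[
I = \{ u \in (0,1] : F^{-1}(u) = Y \}.
\]
Our only standing assumption is that $I$ is almost surely nonempty, so that the outcome is a quantile of the forecast. Then $I$ equals $(F(Y-), F(Y)]$ or its closure. The assumption holds whenever the outcome receives positive probability, and whenever $F$ is strictly increasing.

A \emph{distortion} is a probability measure $K$ on $(0,1]$, which we identify with its cdf. The distorted forecast $K \circ F$ is the cdf of $F^{-1}(V)$, where $V \sim K$. Any mass of $K$ at $1$ goes to the possibly infinite upper end of the support of $F$. Writing $K^-(I)$ for the mass to the left of $I$, we have
\begin{align} \label{eq:PIT}
Z_{K \circ F} = K^-(I) + U K(I).
\end{align}

The customary choice of $K$ is the cdf of $Z_F$. For discrete outcomes this fails even with unlimited data.

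\begin{example} \label{ex:naive}
Consider two equiprobable forecasts for $Y \in \{1,2\}$, with predicted probabilities $f_j$ and true conditional probabilities $g_j$.
\begin{center}
\begin{tabular}{c|c|cc|cc}
\toprule
$j$ & $\Q(F = F_j)$ & $f_j(1)$ & $f_j(2)$ & $g_j(1)$ & $g_j(2)$ \\
\midrule
1 & 1/2 & 1/4 & 3/4 & 2/5 & 3/5 \\
2 & 1/2 & 3/4 & 1/4 & 3/5 & 2/5 \\
\bottomrule
\end{tabular}
\end{center}
The cdf of $Z_F$ maps $1/4$ to $3/10$ and $3/4$ to $7/10$. The distorted forecast is not auto-calibrated and, as the outcome is binary, it is not probabilistically calibrated either.
\end{example}

\begin{definition}
Let $I_1, \ldots, I_n$ be the PIT intervals of the training cases. An \emph{empirical reliability curve} $\hK$ is a finitely supported distortion that maximizes $\sum_{i=1}^n \log K(I_i)$ over all distortions $K$.
\end{definition}

A maximizer exists, since the criterion depends only on the masses of the finitely many cells generated by the intervals. Our results hold for any choice of maximizer. For a binary outcome, $I_i$ is $(0, f_i(1)]$ or $(f_i(1), 1]$, the criterion is the Bernoulli log likelihood, and $\hK$ is the isotonic regression fit. For continuous and strictly increasing forecasts, $I_i = \{ F_i(Y_i) \}$, and $\hK$ is the empirical cdf of the PIT values. The customary choice in Example \ref{ex:naive} is the first step of Turnbull's iterative algorithm when started at the identity.

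In this setting, Turnbull's self-consistency equation is a statement about calibration.

\begin{proposition} \label{prop:insample}
For all $u \in (0,1]$,
\begin{align} \label{eq:KKT}
\varphi_n(u) = \frac{1}{n} \sum_{i=1}^n \frac{\one(u \in I_i)}{\hK(I_i)} \leq 1,
\end{align}
with equality at the atoms of $\hK$. Consequently, $\hK \circ F$ is probabilistically calibrated under the empirical law of the training cases.
\end{proposition}

\begin{proof}
The derivative of the criterion at $\hK$ toward the point mass at $u$ is $n(\varphi_n(u) - 1)$, which proves \eqref{eq:KKT}. Equality at the atoms follows from $\int \varphi_n \dd \hK = 1$. Suppose that $\alpha \in (0,1)$ is not a value of the cdf $\hK$, and let $u$ be the atom $\hK^{-1}(\alpha)$. By \eqref{eq:PIT}, the PIT in case $i$ has density $\one(u \in I_i) / \hK(I_i)$ at $\alpha$. These densities average to $\varphi_n(u) = 1$.
\end{proof}

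\subsection{A distribution-free guarantee}

The following result carries the in-sample property over to new cases.

\begin{theorem} \label{thm:DKW}
There is a universal constant $c$ such that, for every law $\Q$, every $n$, and every $x \geq 1$,
\begin{align} \label{eq:DKW}
\sup_{\alpha \in [0,1]} \left| \Q \big( Z_{\hK \circ F} \leq \alpha \mid \hK \big) - \alpha \right| \leq \frac{c \, x}{\sqrt{n}}
\end{align}
with probability at least $1 - 2 e^{-x^2}$ over the training cases.
\end{theorem}

The order cannot be improved, because for a constant binary forecast the task is to estimate a success probability. The obstacle in the proof is that the conditional cdf of \eqref{eq:PIT} is unstable in $K$ when $K(I)$ is small. We use \eqref{eq:KKT} to show that such intervals are rare at every scale.

\begin{proof}
Let $Q$ be the law of $I$ and $Q_n$ its empirical counterpart. In this proof, $\lesssim$ hides universal constants. For a finitely supported $K$ and a level $\alpha \in (0,1)$ that is not a value of its cdf, put
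\[
u = K^{-1}(\alpha), \qquad a = (\alpha - K^-(I))_+, \qquad b = (K^-(I) + K(I) - \alpha)_+ .
\]
If $u \in I$ then $a + b = K(I) > 0$. For $s \in [0,1]$, define
\[
\psi_s = \one(I \text{ lies to the left of } u) + \one(u \in I) \, \frac{a}{\max(a + b, s)}, \qquad
B_s = \{ u \in I, \ a < 2s, \ b < 2s \}.
\]
Then $\psi_0$ is the conditional probability of $Z_{K \circ F} \leq \alpha$ given $I$. Both $|\psi_0 - \psi_s|$ and $|\psi_s - \psi_{2s}|$ are bounded by $\one(B_s)$.

Let $\cG$ consist of the functions $\psi_1$, $\one(B_s)$, and $\psi_s - \psi_{2s}$, as $K$, $\alpha$, and $s \in (0,1/2]$ vary. We have
\[
\psi_s - \psi_{2s} = \one(u \in I) \, \gamma \Big( \frac{a}{s} \wedge 2, \frac{b}{s} \wedge 2 \Big), \qquad
\gamma(y,z) = \frac{y}{\max(y+z,1)} - \frac{y}{\max(y+z,2)}.
\]
Treat closed and half-open intervals separately. Then each member of $\cG$ is one of three fixed Lipschitz functions of at most four $[0,2]$-valued monotone functions of an endpoint of $I$. The $L^2$ bracketing entropy of bounded monotone functions at accuracy $\varepsilon$ is $\lesssim 1/\varepsilon$ under every probability measure \citep[Theorem 2.7.5]{vdVW1996}, so the same bound holds for $\cG$. The maximal inequality in Lemma 3.4.2 of the same reference gives
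\begin{align} \label{eq:modulus}
\E \sup \left\{ |(Q_n - Q) g| : g \in \cG, \ Q g^2 \leq \sigma^2 \right\} \lesssim \sqrt{\frac{\sigma}{n}} + \frac{1}{\sigma n}
\qquad \text{for } 0 < \sigma \lesssim 1.
\end{align}

We may assume that $x \leq \sqrt{n}/4$. Let $s_0$ be the power of two in $[x/\sqrt{n}, 2x/\sqrt{n})$. By \eqref{eq:modulus} and the bounded differences inequality, with probability at least $1 - e^{-x^2}$,
\[
Q(B_s) \leq Q_n(B_s) + c_1 s_0 \qquad \text{for all } K, \alpha, s,
\]
where $c_1$ is universal. For $K = \hK$, the inequality \eqref{eq:KKT} yields $Q_n(B_s) \leq 4s$. On this event, therefore, every pair $(\hK, \alpha)$ belongs to the nonrandom set $\mathcal{A}$ of pairs for which $Q(B_s) \leq (4 + c_1) s$ for all $s \in [s_0, 1/2]$.

Write $\psi_{s_0} = \psi_1 + \sum_s (\psi_s - \psi_{2s})$, where $s = s_0, 2s_0, \ldots, 1/2$. By \eqref{eq:modulus},
\[
\E \sup_{\mathcal{A}} |(Q_n - Q) \psi_{s_0}| \lesssim \frac{1}{\sqrt{n}} + \sum_s \left( \frac{s^{1/4}}{\sqrt{n}} + \frac{1}{n \sqrt{s}} \right) \lesssim \frac{1}{\sqrt{n}}.
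\]
By bounded differences again, this supremum is $\lesssim x/\sqrt{n}$ with probability at least $1 - e^{-x^2}$. For $K = \hK$, replacing $\psi_{s_0}$ by $\psi_0$ changes the integrals under $Q$ and $Q_n$ by $\lesssim s_0$, and $Q_n \psi_0 = \alpha$ by Proposition \ref{prop:insample}. This proves the bound for all but finitely many $\alpha$. The others follow by right-continuity.
\end{proof}

In particular, the defect in Example \ref{ex:naive} can always be repaired.

\begin{corollary}
Let $Y$ be an ordinal or count outcome, and let $F$ assign positive probability to each possible value. Then there is a nondecreasing map $K_0 \colon [0,1] \to [0,1]$ such that $K_0 \circ F$ is a probabilistically calibrated forecast.
\end{corollary}

\begin{proof}
Theorem \ref{thm:DKW} supplies a sequence of distortions whose PITs converge in law to the uniform distribution. By Helly's theorem, a subsequence converges pointwise to a map $K_0$. The PITs then converge almost surely, so $Z_{K_0 \circ F}$ is uniform. For counts, $F(Y) < 1$, and uniformity forces $K_0(1-) = 1$. Hence, no mass is lost.
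\end{proof}

Calibration can also be achieved by discarding the information in $F$. The next result, proved in Appendix \ref{app:proofs}, shows that this does not happen here. For a discrete forecast, let $S(K) = \E[ - \log K(I)]$ be the expected logarithmic score of $K \circ F$. To avoid zero probabilities, let $\tK = (1 - n^{-1/2}) \hK + n^{-1/2} \, \mathrm{id}$. This moves the PIT by at most $n^{-1/2}$, so \eqref{eq:DKW} remains valid for $\tK$ with a larger constant.

\begin{proposition} \label{prop:score}
If $F$ is discrete with finite expected logarithmic score, then $S(\tK) \to \inf_K S(K)$ in probability.
\end{proposition}

\section{Count data: Bridging the asymptotics of classification and regression} \label{sec:bridge}

We now ask how accurately $\hK$ estimates the population reliability curve. In this section, $F$ and $Y$ live on the integers, and $\Q$ may depend on $n$. We suppose that $K_0 \circ F$ is probabilistically calibrated for some continuous and strictly increasing distortion $K_0$. Auto-calibration is not required. Fix $\alpha \in (0,1)$, and put
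\[
u = K_0^{-1}(\alpha), \qquad L = K_0(F(Y-1)), \qquad R = K_0(F(Y)).
\]
Thus, $R - L$ is the calibrated probability of the class that materializes.

\subsection{A limit theorem for many ordered classes}

The parameter $k = k_n$ in the following assumption is the effective number of classes. The conditions are local, and so they do not restrict the tails of the forecast.

\begin{assumption} \label{ass}
There are a constant $C \geq 1$ and an open interval $\cU \subseteq (0,1)$ containing $\alpha$, both independent of $n$, such that
\begin{enumerate}
\item almost surely, $1/(Ck) \leq R - L \leq C/k$ if $[L,R]$ meets $\cU$;
\item on $\cU^2$, the pair $(L,R)$ has a density $p$ with Lipschitz constant $Ck^2$;
\item on $\cU$, the variable $L$ has a density that is at least $1/C$.
\end{enumerate}
\end{assumption}

The density $p$ has height of order $k$ on a band of width $1/k$, so (b) asks for smoothness at the scale of a single class. Define
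\[
D_n = \int_{\cU} \frac{p(\alpha, v) + p(v, \alpha)}{(v - \alpha)^2} \dd v \asymp k^2, \qquad
h_n = \left( \frac{4}{n D_n} \right)^{1/3} \asymp (n k^2)^{-1/3}.
\]
As a benchmark, we use the nonrandomized PIT of \citet{Czado2009} for the unknown forecast $K_0 \circ F$, namely,
\[
G_n(v) = \frac{1}{n} \sum_{i=1}^n \min \left\{ 1, \frac{(v - L_i)_+}{R_i - L_i} \right\},
\]
which has mean $v$. Finally, let $\cZ$ be the maximizer of $W(s) - s^2$ for a standard two-sided Brownian motion $W$, and let $\cN$ be standard normal and independent of $\cZ$.

\begin{theorem} \label{thm:limit}
Suppose that Assumption \ref{ass} holds, that $k / \log n \to \infty$, and that $k \leq n^{1 - \varepsilon}$ for some $\varepsilon > 0$. Then
\[
\left( \frac{\sqrt{n} \, (G_n(\alpha) - \alpha)}{\sqrt{\alpha(1 - \alpha)}}, \ \frac{\hK(u) - G_n(\alpha)}{h_n} \right) \overset{d}{\longrightarrow} (\cN, \cZ).
\]
Furthermore, there is a constant $c$ such that, on any compact subinterval of $\cU$ and with probability tending to one, $\sup |\hK \circ K_0^{-1} - G_n| \leq h_n (\log n)^c$.
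\end{theorem}

The proof is in Appendix \ref{app:limit}. Each observation ties together two values of $\hK$, so the error at $u$ depends on the errors elsewhere. For two inspections, \citet{Groeneboom1996} shows that these off-diagonal terms are negligible. When $k$ grows, they accumulate along chains of classes and can dominate. We use a localized energy estimate to show that their entire effect is a shift by $G_n(\alpha) - \alpha$. What remains is a local isotonic regression problem.

Adding the two components yields \eqref{eq:intro} in the following precise form.

\begin{corollary} \label{cor:regimes}
Under the conditions of Theorem \ref{thm:limit},
\begin{enumerate}
\item if $k / n^{1/4} \to 0$, then $(\hK(u) - K_0(u)) / h_n \overset{d}{\to} \cZ$;
\item if $\sqrt{n} \, h_n \to \lambda \in (0,\infty)$, then $\sqrt{n} \, (\hK(u) - K_0(u)) \overset{d}{\to} \sqrt{\alpha(1-\alpha)} \, \cN + \lambda \cZ$;
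\item if $k / n^{1/4} \to \infty$, then $\sqrt{n} \, (\hK(u) - K_0(u)) \overset{d}{\to} \sqrt{\alpha(1-\alpha)} \, \cN$.
\end{enumerate}
\end{corollary}

The limit in (c) is exactly that for a continuous outcome. For $n^{1/4} \ll k \ll n^{1/2}$, discretization therefore costs nothing to first order, even though each PIT value is known only to a precision $1/k$ that is much coarser than the estimation error.

\begin{example}[location--scale forecasts]
For integer $y$, let $F(y) = \Phi((y - \mu)/\sigma)$ with $\Phi$ the standard normal cdf. Let the true conditional cdf be $H((y - \mu)/\sigma)$, where $H'$ is positive and Lipschitz. This allows for bias, dispersion errors, and misspecified shape, and $K_0 = H \circ \Phi^{-1}$. Suppose that $\sigma/k$ has a fixed Lipschitz density $\pi$ with compact support in $(0,\infty)$, and that the fractional part of $\mu$ is uniform and independent of $\sigma$. A change of variables gives
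\[
p(l,r) = \frac{(r - l) \, k^2 s^3 \pi(s)}{H'(H^{-1}(l)) \, H'(H^{-1}(r))}, \qquad \text{where} \quad s = \frac{1}{k \, (H^{-1}(r) - H^{-1}(l))}.
\]
Assumption \ref{ass} holds for large $k$, and
\[
h_n \sim \left( \frac{2 \, H'(H^{-1}(\alpha))^2}{n \, \E \sigma^2} \right)^{1/3}.
\]
The standard deviation of $\cZ$ is about $0.513$. For $H = \Phi$ and $\alpha = 1/2$, the two terms in \eqref{eq:intro} have equal variance when $(\E \sigma^2)^{1/2} \approx 0.59 \, n^{1/4}$. With $10{,}000$ cases, this corresponds to a predictive standard deviation of about six counts.
\end{example}

\subsection{Lower bounds: The transition is intrinsic}

The next result shows that no estimator moves the threshold, even if it uses the full predictive distributions. As usual for monotone functions, the bound is local.

\begin{proposition} \label{prop:lower}
Under the conditions of Theorem \ref{thm:limit}, let $K_0 \circ F$ be auto-calibrated, and put $r_n = n^{-1/2} + (nk^2)^{-1/3}$. There are $c > 0$ and distortions $T_n$ with slopes in $[1/2, 3/2]$ such that the following holds for large $n$. Keep the law of $F$ fixed, and let $Y$ have conditional cdf $K \circ F$. Then any estimator of $K(u)$ errs by at least $c \, r_n$ with probability at least $1/4$, either for $K = K_0$ or for $K = T_n \circ K_0$.
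\end{proposition}

Assumption \ref{ass} (b) requires the class probabilities to vary from case to case. In its absence, the threshold for the normal limit is $n^{1/2}$.

\begin{proposition} \label{prop:rough}
\mbox{}
\begin{enumerate}
\item If $k / n^{1/2} \to \infty$, the upper bound in Assumption \ref{ass} (a) suffices for the limit in Corollary \ref{cor:regimes} (c).
\item If $k \to \infty$ and $k / n^{1/2} \to 0$, there are auto-calibrated forecasts that satisfy Assumption \ref{ass} (a) and (c), and for which the conclusion of Proposition \ref{prop:lower} holds with $r_n = (nk)^{-1/3} \gg n^{-1/2}$.
\end{enumerate}
\end{proposition}

Both results are proved in Appendix \ref{app:proofs}. Table \ref{tab} places them next to the classical cases.

\begin{table}[t]
\centering
\caption{Pointwise behavior of the empirical reliability curve under the respective regularity conditions. The calibration guarantee in Theorem \ref{thm:DKW} is of order $n^{-1/2}$ in every row. \label{tab}}
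\footnotesize
\begin{tabular}{llll}
\toprule
Outcome & Rate & Limit & Source \\
\midrule
Binary & $n^{-1/3}$ & Chernoff & \citet{Groeneboom1992} \\
Three classes, separated & $n^{-1/3}$ & Chernoff & \citet{Groeneboom1996} \\
\midrule
$\log n \ll k \ll n^{1/4}$ & $(nk^2)^{-1/3}$ & Chernoff & Corollary \ref{cor:regimes} (a) \\
$k \asymp n^{1/4}$ & $n^{-1/2}$ & Normal plus Chernoff & Corollary \ref{cor:regimes} (b) \\
$k \gg n^{1/4}$ & $n^{-1/2}$ & Normal & Corollary \ref{cor:regimes} (c), Proposition \ref{prop:rough} (a) \\
\midrule
Continuous & $n^{-1/2}$ & Normal & Central limit theorem \\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion} \label{sec:discussion}

The isotonic reliability diagram and the empirical cdf of the PIT are two ends of one construction. As a recalibration map, it is accurate to order $n^{-1/2}$ for every type of outcome. As an estimate of the reliability curve, it passes from cube root to square root behavior at about $n^{1/4}$ classes. Confidence intervals for count data should thus account for both terms in \eqref{eq:intro}.

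The proof of Theorem \ref{thm:DKW} uses only that the PIT intervals are independent and identically distributed. Hence, it applies to nominal and multivariate outcomes once these are ordered, and the order may depend on the forecast. For example, classes can be ranked by their predicted probabilities. Furthermore, if the new case is included in a fit that treats all cases symmetrically, its PIT is exactly uniform by Proposition \ref{prop:insample} and exchangeability. This is the input needed for the conformal construction of \citet{Allen2025}.

Some limitations remain. For more than two classes, probabilistic calibration is weaker than auto-calibration, and a distortion does not in general achieve the stronger notions in the hierarchies of \citet{Resin2026}. We have not treated serial dependence. Finally, for one-parameter families such as Poisson forecasts, the law of $(L,R)$ is singular. Theorem \ref{thm:DKW} and Proposition \ref{prop:rough} (a) cover these forecasts, but their limit law for smaller $k$ is left open.

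\begin{thebibliography}{}
\small

\bibitem[Allen et~al., 2025]{Allen2025}
Allen, S., Gavrilopoulos, G., Henzi, A., Kleger, G.-R., and Ziegel, J. (2025). In-sample calibration yields conformal calibration guarantees. Preprint, arXiv:2503.03841.

\bibitem[Biegert et~al., 2026]{Biegert2026}
Biegert, T., Resin, J., Jordan, A., and Lerch, S. (2026). On the calibration of isotonic distributional regression. Preprint, arXiv:2610.31258.

\bibitem[Boucheron et~al., 2005]{Boucheron2005}
Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9:323--375.

\bibitem[Czado et~al., 2009]{Czado2009}
Czado, C., Gneiting, T., and Held, L. (2009). Predictive model assessment for count data. \emph{Biometrics}, 65:1254--1261.

\bibitem[Diebold et~al., 1999]{Diebold1999}
Diebold, F.~X., Hahn, J., and Tay, A.~S. (1999). Multivariate density forecast evaluation and calibration in financial risk management. \emph{Review of Economics and Statistics}, 81:661--673.

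\bibitem[Dimitriadis et~al., 2021]{Dimitriadis2021}
Dimitriadis, T., Gneiting, T., and Jordan, A.~I. (2021). Stable reliability diagrams for probabilistic classifiers. \emph{Proceedings of the National Academy of Sciences}, 118:e2016191118.

\bibitem[Dvoretzky et~al., 1956]{DKW1956}
Dvoretzky, A., Kiefer, J., and Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. \emph{Annals of Mathematical Statistics}, 27:642--669.

\bibitem[Gentleman and Geyer, 1994]{Gentleman1994}
Gentleman, R. and Geyer, C.~J. (1994). Maximum likelihood for interval censored data: Consistency and computation. \emph{Biometrika}, 81:618--623.

\bibitem[Gneiting and Ranjan, 2013]{Gneiting2013}
Gneiting, T. and Ranjan, R. (2013). Combining predictive distributions. \emph{Electronic Journal of Statistics}, 7:1747--1782.

\bibitem[Groeneboom, 1996]{Groeneboom1996}
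Groeneboom, P. (1996). Lectures on inverse problems. In \emph{Lecture Notes in Mathematics} 1648, pages 67--164. Springer.

\bibitem[Groeneboom and Wellner, 1992]{Groeneboom1992}
Groeneboom, P. and Wellner, J.~A. (1992). \emph{Information Bounds and Nonparametric Maximum Likelihood Estimation}. Birkh\"auser.

\bibitem[Kim and Pollard, 1990]{Kim1990}
Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Annals of Statistics}, 18:191--219.

\bibitem[Kuleshov et~al., 2018]{Kuleshov2018}
Kuleshov, V., Fenner, N., and Ermon, S. (2018). Accurate uncertainties for deep learning using calibrated regression. In \emph{International Conference on Machine Learning}.

\bibitem[Liu and Yu, 2024]{Liu2024}
Liu, R. and Yu, Z. (2024). Simple semiparametric estimation of ordered response models. \emph{Econometric Theory}, 40:1--36.

\bibitem[Resin et~al., 2026]{Resin2026}
Resin, J., Yang, L., and Gneiting, T. (2026). Hierarchies of calibration: Classification meets regression. Preprint, arXiv:2606.03245.

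\bibitem[Rossellini et~al., 2025]{Rossellini2025}
Rossellini, R., Soloff, J.~A., Barber, R.~F., Ren, Z., and Willett, R. (2025). Can a calibration metric be both testable and actionable? In \emph{Conference on Learning Theory}, pages 4937--4972.

\bibitem[Schick and Yu, 2000]{Schick2000}
Schick, A. and Yu, Q. (2000). Consistency of the GMLE with mixed case interval-censored data. \emph{Scandinavian Journal of Statistics}, 27:45--55.

\bibitem[Tang et~al., 2012]{Tang2012}
Tang, R., Banerjee, M., and Kosorok, M.~R. (2012). Likelihood based inference for current status data on a grid: A boundary phenomenon and an adaptive inference procedure. \emph{Annals of Statistics}, 40:45--72.

\bibitem[Turnbull, 1976]{Turnbull1976}
Turnbull, B.~W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. \emph{Journal of the Royal Statistical Society Series B}, 38:290--295.

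\bibitem[van~der Vaart and Wellner, 1996]{vdVW1996}
van~der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Vovk et~al., 2019]{Vovk2019}
Vovk, V., Shen, J., Manokhin, V., and Xie, M. (2019). Nonparametric predictive distributions based on conformal prediction. \emph{Machine Learning}, 108:445--474.

\bibitem[Zadrozny and Elkan, 2002]{Zadrozny2002}
Zadrozny, B. and Elkan, C. (2002). Transforming classifier scores into accurate multiclass probability estimates. In \emph{ACM SIGKDD Conference on Knowledge Discovery and Data Mining}, pages 694--699.

\end{thebibliography}

\appendix

\section{Additional proofs} \label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prop:score}]
Let $Q$ and $Q_n$ be as in the proof of Theorem \ref{thm:DKW}, let $\ell$ be the length of $I$, and put $s = n^{-1/3}$. By assumption, $Q[-\log \ell] < \infty$.

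The maps $I \mapsto K(I)$ are mixtures of the indicators $\one(u \in I)$, which form a Vapnik--Chervonenkis (VC) class. By symmetrization and contraction,
\begin{align} \label{eq:contraction}
\sup\nolimits_K \left| (Q_n - Q) \, \lambda(K(I)) \right| = O_p(n^{-1/6})
\end{align}
for any function $\lambda$ with Lipschitz constant $1/s$. Take $\lambda(t) = -\log(t \vee s)$. For any fixed $K$ with $S(K) < \infty$, the optimality of $\hK$ gives
\[
Q[ -\log(\hK(I) \vee s)] \leq Q_n[-\log K(I)] + o_p(1) = S(K) + o_p(1).
\]

Integrating \eqref{eq:KKT} over $(0,1]$ shows that $Q_n[\ell / \hK(I)] \leq 1$. By Markov's inequality and the integrability of $\log \ell$,
\[
Q_n(\hK(I) < 2s) \leq Q_n(\ell < \sqrt{s}) + 2\sqrt{s} = o_p(1/\log n).
\]
Applying \eqref{eq:contraction} to the linear ramp between $s$ and $2s$, we find that $A = \{ \hK(I) < s \}$ satisfies $Q(A) = o_p(1/\log n)$. As $\tK(I) \geq \ell / \sqrt{n}$,
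\[
S(\tK) \leq Q[ -\log(\hK(I) \vee s)] - \log(1 - n^{-1/2}) + Q[ \one(A) \log(\sqrt{n}/\ell)] \leq S(K) + o_p(1).
\]
Since $K$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $T_n = \mathrm{id} + \beta$. The $\chi^2$ divergence between the two laws of a single case is
\begin{align} \label{eq:chi}
\chi^2 = \E \left( \frac{\beta(R) - \beta(L)}{R - L} \right)^2 .
\end{align}
If $\chi^2 \leq (\log 2)/n$, the two laws of the sample have $\chi^2$ divergence at most $1$, and total variation distance at most $1/2$. Any estimator then errs by at least $\beta(\alpha)/2$ with probability at least $1/4$ under one of them.

Let $\beta$ be a tent function of height $t$ centered at $\alpha$. For a fixed width, $\chi^2 = O(t^2)$, which allows for $t \asymp n^{-1/2}$. For half-width $2t$, the integrand in \eqref{eq:chi} is $O(k^2t^2)$. It vanishes unless $L$ or $R$ lies under the tent, which has probability $O(t)$. Thus, $\chi^2 = O(k^2 t^3)$, which allows for $t \asymp (nk^2)^{-1/3}$. We use the higher of the two tents.
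\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rough}]
(a) The equality case of \eqref{eq:KKT} yields
\begin{align} \label{eq:selfconsistency}
\hK(B) = \frac{1}{n} \sum_{i=1}^n \frac{\hK(B \cap I_i)}{\hK(I_i)}
\end{align}
for every Borel set $B$. For $B = (0,u]$, the summands agree with those of $G_n(\alpha)$ unless $L_i < \alpha \leq R_i$. This event forces the uniform PIT to be within $C/k$ of $\alpha$. Hence, $\E |\hK(u) - G_n(\alpha)| \leq 2C/k = o(n^{-1/2})$. The summands of $G_n(\alpha)$ are bounded and have variance $\alpha(1-\alpha) + O(1/k)$, so the central limit theorem applies.

(b) For integer $y$, let $F(y) = \min\{1, (y - V)_+/k\}$ with $V$ standard uniform, and let $Y$ have conditional cdf $F$. Fix a Lipschitz function $\zeta \colon [0,1] \to [0,1]$ that vanishes near $0$ and $1$ and satisfies $\zeta(\alpha) = 1$. Let $\beta$ be the sum over $j$ of tents with center $\alpha + j/k$, half-width $2t$, and height $t \zeta(\alpha + j/k)$. For $t \asymp (nk)^{-1/3} = o(1/k)$, the tents are disjoint. Away from $0$ and $1$ we have $R - L = 1/k$, and neighboring heights differ by $O(t/k)$. Hence, the integrand in \eqref{eq:chi} is $O(t^2)$, and it is nonzero with probability $O(kt)$. Thus, $\chi^2 = O(kt^3)$, and we conclude as before.
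\end{proof}

\section{Proof of the limit theorem} \label{app:limit}

\subsection{Preliminaries}

The curve $\hK \circ K_0^{-1}$ is an empirical reliability curve for $K_0 \circ F$, so we may assume that $K_0 = \mathrm{id}$ and $u = \alpha$.

\paragraph{Rescaling.}
We use the coordinate $x = k(v - \alpha)$, in which classes have length of order one. In this coordinate, write $I = (l,r]$ and $\ell = r - l$, and put $\Delta g = g(r) - g(l)$ for a function $g$. Let $P$ and $P_n$ be $k$ times the law and $k$ times the empirical law of $I$. Define
\[
K(x) = k \big( \hK(\alpha + x/k) - \alpha \big), \qquad e(x) = K(x) - x, \qquad G = k (G_n(\alpha) - \alpha),
\]
and let $\eta = (k/n)^{1/2} \leq n^{-\varepsilon/2}$. Our target is $e(0) - G$. Condition \eqref{eq:KKT} becomes
\begin{align} \label{eq:KKT2}
\varphi(x) = P_n \left[ \frac{\one(x \in I)}{\Delta K} \right] \leq 1, \quad \text{with equality at the atoms of } K.
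\end{align}

We consider only points $x$ for which $\alpha + x/k$ lies in a compact subinterval of $\cU$. Each estimate at $x$ uses earlier estimates within distance $O(\log n) = o(k)$ of $x$, and so it holds uniformly on every such subinterval. The symbol $\lesssim$ hides constants that depend on $C$ only. We write $O^*(B)$ for a term that is bounded by $B (\log n)^c$ for a constant $c$ and all large $n$.

By Assumption \ref{ass}, $P$ has a density of the form $\ell^2 q(l,r)$. We extend $q$ symmetrically. It is bounded and Lipschitz, it vanishes unless $1/C \leq |r - l| \leq C$, and $\int_l^\infty q(l,r) \dd r \gtrsim 1$. Therefore, $d(x) = \int q(x,y) \dd y$ is Lipschitz and of order one, and $D_n = k^2 d(0)$. The PIT density $P[\one(x \in I)/\ell]$ is continuous, and by probabilistic calibration it equals one. Put
\[
\xi(x) = P_n[\one(x \in I)/\ell] - 1 .
\]

\paragraph{Sampling error.}
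The sets $B = \{ l \in J_1, r \in J_2, \ell \in J_3 \}$, where the $J_i$ are intervals, form a VC class. By the relative deviation inequalities \citep[Theorem 5.1]{Boucheron2005}, with probability tending to one,
\[
|P_n(B) - P(B)| \lesssim \eta \sqrt{P(B) \log n} + \eta^2 \log n
\]
for all these sets. We work on this event until the final paragraph of the proof.

Let $\|g\|$ be the sum of the supremum norm and the total variation of $g$. Such a function is a signed mixture of indicators of intervals, with total weight $\lesssim \|g\|$. Since $P(B) \lesssim |J_1| |J_2|$, we obtain
\begin{align} \label{eq:transfer}
(P_n - P) \left[ g_1(l) \, g_2(r) \, g_3(\ell) \right] = \|g_1\| \|g_2\| \|g_3\| \; O^* \big( \eta \sqrt{|J_1| |J_2|} + \eta^2 \big)
\end{align}
whenever $g_1$ and $g_2$ are supported on $J_1$ and $J_2$. The norm of $g_3$ is taken on $[1/C, C]$. In particular, $\xi = O^*(\eta)$.

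By \eqref{eq:selfconsistency}, an interval $J$ of bounded length has $K$-mass at most $P_n(I \cap J \neq \emptyset) \lesssim 1$. Hence, after subtraction of a constant, $\|e\| \lesssim 1$ on any such interval.

\paragraph{A weighted Poincar\'e inequality.}
For a center $z$ and a small constant $\theta \in (0,1]$, let
\[
w(x) = \big( \exp(-\theta |x - z|) - n^{-2} \big)_+ .
\]
The support of $w$ has length $O(\log n)$. Moreover, $|w'| \leq \theta (w + n^{-2})$, and $w(y) \lesssim w(x) + n^{-2}$ if $|x - y| \lesssim 1$. The terms $n^{-2}$ contribute at most $1/n \leq \eta^2$ to the integrals below. Define
\[
v_g(x)^2 = \iint_{[x - 2C, x + 2C]^2} (g(y) - g(y'))^2 \dd y \dd y', \qquad
\cE(g) = \iint_{l < r} w(l) \, (\Delta g)^2 \, q(l,r) \dd l \dd r .
\]
If $g$ has oscillation $\lesssim 1$ on unit intervals, then, uniformly in $\theta$,
\begin{align} \label{eq:Poincare}
v_g(z)^2 + \int w \, v_g^2 \dd x \lesssim \cE(g) + \eta^2 .
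\end{align}
To see this, let $A(y) = \int_y^\infty (g(r) - g(y))^2 q(y,r) \dd r$. If $|y - y'|$ is below a small constant, then $\int_{y \vee y'}^\infty q(y,r) \wedge q(y',r) \dd r \gtrsim 1$, and so $(g(y) - g(y'))^2 \lesssim A(y) + A(y')$. Join any two points of $[x - 2C, x + 2C]$ by a fixed number of equal steps of at most this length, and integrate over the two points. This gives $v_g(x)^2 \lesssim \int_{x - 2C}^{x + 2C} A(y) \dd y$, which implies \eqref{eq:Poincare}.

\subsection{The main argument}

Steps 1 and 3 adapt the weighted energy estimates that are familiar from the theory of elliptic equations. Step 6 is the usual switching and argmax argument \citep{Kim1990, Groeneboom1992}.

\paragraph{Step 1: The error varies little across a class.}
For an interval $I$, put
\[
\rho = \frac{\Delta K}{\ell} = 1 + \frac{\Delta e}{\ell}, \qquad a = \frac{1}{\ell} \int_I w \dd x, \qquad b = \frac{1}{\Delta K} \int_I w \dd K .
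\]
Integrating $w \varphi$ against $\mathrm{d}x$ and $\mathrm{d}K$, we see from \eqref{eq:KKT2} that $P_n[a/\rho] \leq \int w \dd x$ and $P_n[b] = \int w \dd K$. By the definition of $\xi$, we also have $P_n[a] = \int w (1 + \xi) \dd x$ and $P_n[b \rho] = \int w (1 + \xi) \dd K$. These four relations combine to
\begin{align} \label{eq:energy}
P_n \left[ a \, \frac{(\rho - 1)^2}{\rho} \right] \leq P_n \left[ (a - b)(\rho - 1) \right] + \int w \, \xi \dd e .
\end{align}
The last integral is $O^*(\eta)$. For $x \in I$, let $\tau = (K(x) - K(l))/\Delta K \in [0,1]$ and $\tau_0 = (x - l)/\ell$. Then
\begin{align} \label{eq:tau}
\tau - \tau_0 = \frac{e(x) - e(l) - \tau \Delta e}{\ell},
\end{align}
and integration by parts gives $a - b = \int_I w' (\tau - \tau_0) \dd x$. Since $\rho \lesssim 1$, it follows from \eqref{eq:energy} that
\[
P_n \left[ w(l) (\Delta e)^2 \right] \lesssim \theta \, P_n \left[ w(l) \left( (\Delta e)^2 + \int_l^{l + C} (e(x) - e(l))^2 \dd x \right) \right] + O^*(\eta).
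\]

Split the range of $l$ into $O(\log n)$ unit intervals, subtract a constant from $e$ on each, and expand the squares. By \eqref{eq:transfer}, we can replace $P_n$ by $P$ at a cost of $O^*(\eta)$. Then \eqref{eq:Poincare} gives $\cE(e) \lesssim \theta \cE(e) + O^*(\eta)$. For small enough $\theta$, we conclude that
\begin{align} \label{eq:L2}
v_e(z)^2 = O^*(\eta) \quad \text{for every center } z.
\end{align}

As $K$ is nondecreasing, a deviation of $e$ from its local mean by $t$ persists, at size $t/2$, on an interval of length $t/2$. Thus, \eqref{eq:L2} shows that $e$ has oscillation $O^*(\eta^{1/3}) = o(1)$ on intervals of bounded length. In particular, $\Delta K \geq \ell/2$, and the gaps between the atoms of $K$ have length $o(1)$.

\paragraph{Step 2: Linearization.}
Define operators $\mathcal{J}$ and $\mathcal{S}$ by
\[
\mathcal{J} g(x) = \iint_{l < x < r} \Delta g \; q(l,r) \dd l \dd r, \qquad
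\mathcal{S} g(x) = \frac{1}{d(x)} \int g(y) \, q(x,y) \dd y,
\]
and let $m = \mathcal{S} e$. Differentiation gives, almost everywhere,
\begin{align} \label{eq:derivative}
(\mathcal{J} e)' = d \, (m - e).
\end{align}
Since $\mathcal{S}$ preserves constants and has a Lipschitz kernel,
\begin{align} \label{eq:smoothing}
|(\mathcal{S} g)'| \lesssim v_g(x) \quad \text{on} \quad [x - C, x + C].
\end{align}
Expanding $1/\Delta K$ in \eqref{eq:KKT2} yields the identity
\begin{align} \label{eq:expansion}
\varphi(x) = 1 + \xi(x) - P_n \left[ \one(x \in I) \frac{\Delta e}{\ell^2} \right] + P_n \left[ \one(x \in I) \frac{(\Delta e)^2}{\ell^2 \Delta K} \right].
\end{align}

By \eqref{eq:transfer}, \eqref{eq:L2}, and $\Delta K \geq \ell/2$, we obtain $\varphi = 1 - \mathcal{J} e + O^*(\eta)$. Therefore, the negative part of $\mathcal{J} e$ is $O^*(\eta)$ everywhere, and $\mathcal{J} e = O^*(\eta)$ at the atoms of $K$. Between consecutive atoms $e' = -1$, so
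\[
(\mathcal{J} e)'' = d' (m - e) + d \, (m' + 1) > 0,
\]
because $m - e$ and $m'$ are $o(1)$ by Step 1. By convexity, the upper bound extends from the atoms to the gaps. Thus, $\mathcal{J} e = O^*(\eta)$ everywhere. Integrating \eqref{eq:derivative} by parts against $\psi/d$, we find that
\begin{align} \label{eq:weak}
\int \psi \, (e - m) \dd x = \|\psi\| \, O^*(\eta)
\end{align}
for every $\psi$ that is supported on an interval of bounded length.

\paragraph{Step 3: The local mean is nearly constant.}
Let $g = \mathcal{S} m$. At a fixed point $x$, both $\mathcal{S}$ and $\mathcal{J}$ act by integration against a function $\psi$ with $\|\psi\| \lesssim 1$. Hence, \eqref{eq:weak} yields
\[
g - m = \mathcal{S}(m - e) = O^*(\eta), \qquad
\mathcal{J} g = \mathcal{J} e + \mathcal{J}(m - e) + \mathcal{J}(g - m) = O^*(\eta).
\]
Applying \eqref{eq:smoothing} to $m$, we get $|g'| \lesssim v_g(x) + O^*(\eta)$ on $[x - C, x + C]$. By Fubini's theorem,
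\[
\int w \, g' \, \mathcal{J} g \dd x = \iint_{l < r} \Delta g \left( \int_I w \, g' \dd x \right) q(l,r) \dd l \dd r .
\]

By the Cauchy--Schwarz inequality and \eqref{eq:Poincare}, the left-hand side is $O^*(\eta \, \cE(g)^{1/2} + \eta^2)$. On the right-hand side, replacing $w$ by $w(l)$ in the inner integral produces $\cE(g)$, with an error $\lesssim \theta \cE(g) + O^*(\eta^2)$. For small enough $\theta$, it follows that $\cE(g) = O^*(\eta^2)$ for every center, and hence $g' = O^*(\eta)$.

So $m$ varies by $O^*(\eta)$ over bounded distances, and \eqref{eq:weak} becomes
\begin{align} \label{eq:weak2}
\int \psi \, (e - m(0)) \dd x = \|\psi\| \, O^*(\eta)
\end{align}
for $\psi$ supported on $[-3C, 3C]$. Take for $\psi$ the indicators of $[x - \sqrt{\eta}, x]$ and $[x, x + \sqrt{\eta}]$. The monotonicity of $K$ then gives
\begin{align} \label{eq:sup}
e(x) - m(0) = O^*(\eta^{1/2}) \quad \text{for} \quad |x| \leq 2C.
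\end{align}

\paragraph{Step 4: The local mean is the PIT process.}
By \eqref{eq:selfconsistency}, $e(0) - G = P_n[\one(0 \in I)(\tau - \tau_0)]$, with $\tau$ and $\tau_0$ evaluated at $x = 0$. By \eqref{eq:sup}, replacing $\tau$ by $\tau_0$ on the right-hand side of \eqref{eq:tau} costs $O^*(\eta)$. By \eqref{eq:transfer}, so does the subsequent replacement of $P_n$ by $P$. Therefore,
\[
e(0) - G = P \left[ \frac{\one(0 \in I)}{\ell} \big( e(0) - (1 - \tau_0) \, e(l) - \tau_0 \, e(r) \big) \right] + O^*(\eta).
\]
By \eqref{eq:weak2}, we may replace $e(l)$ and $e(r)$ by $m(0)$. Since $P[\one(0 \in I)/\ell] = 1$, we arrive at
\begin{align} \label{eq:shift}
m(0) = G + O^*(\eta).
\end{align}

\paragraph{Step 5: A local expansion.}
By \eqref{eq:sup} and \eqref{eq:shift}, we can fix $M = \eta^{1/2} (\log n)^c$ such that $|e - G| \leq M/2$ on $[-2C, 2C]$. Write $d_0 = d(0)$. We claim that, uniformly in $|x| \leq M$,
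\begin{align} \label{eq:local}
\varphi(x) - \varphi(0) = \xi(x) - \xi(0) + d_0 \int_0^x (e(y) - G) \dd y + O^*(\eta^{3/2}).
\end{align}

Only intervals with an endpoint between $0$ and $x$ contribute to the increment of \eqref{eq:expansion}. Their $P_n$-measure is $\lesssim M$, so the quadratic term contributes $\lesssim M^3$.

For the linear term, cover these intervals by $\lesssim 1/M$ rectangles in the $(l,r)$-plane with sides of length at most $M$. As $K$ is monotone, $\|e - G\| \lesssim M$ on each side. By \eqref{eq:transfer}, replacing $P_n$ by $P$ costs $O^*(M (M \eta + \eta^2))$ per rectangle, and $O^*(\eta^{3/2})$ in total.

By \eqref{eq:derivative}, what remains is $\int_0^x d \, (e - m) \dd y$. Replacing $m$ by $G$ and $d$ by $d_0$ costs $O^*(M \eta + M^3)$. This proves \eqref{eq:local}.

\paragraph{Step 6: Passage to the limit.}
For $|t| \leq M/4$, let $s_t = \inf \{ x : K(x) \geq G + t \}$. Then $|s_t| \leq M$, and
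\begin{align} \label{eq:switch}
e(0) - G \geq t \quad \Longleftrightarrow \quad s_t \leq 0 .
\end{align}
The point $s_t$ minimizes $\int_0^x (K(y) - G - t) \dd y$. Being an atom of $K$, it also maximizes $\varphi$. By \eqref{eq:local}, it therefore minimizes
\begin{align} \label{eq:criterion}
x \longmapsto \frac{d_0}{2} (x - t)^2 - (\xi(x) - \xi(0))
\end{align}
over $[-M, M]$, up to an error of $O^*(\eta^{3/2})$.

Comparing with $x = t$ and using \eqref{eq:transfer}, we get $(s_t - t)^2 = O^*(\eta |s_t - t|^{1/2} + \eta^{3/2})$. Hence, $s_t - t = O^*(\eta^{2/3})$ uniformly in $t$, and \eqref{eq:switch} gives $e(0) - G = O^*(\eta^{2/3})$. The argument applies, on the same event, with $\alpha$ replaced by any point of a compact subinterval of $\cU$. As $\eta^{2/3}/k \asymp h_n$, this proves the uniform bound in the theorem.

It remains to identify the limit. Let $h = k h_n = (4 \eta^2 / d_0)^{1/3}$, so that the error in \eqref{eq:criterion} is $o(h^2)$. For $0 < x < 1/C$, and similarly for negative $x$,
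\[
\xi(x) - \xi(0) = P_n \left[ \frac{\one(0 \leq l < x) - \one(0 \leq r < x)}{\ell} \right].
\]
This is a sum of independent centered terms with total variance $\eta^2 \int_0^x d(y) \dd y$. Increments over disjoint intervals near zero are uncorrelated, because no $I$ has both endpoints near zero. The integrands form a VC subgraph class, and for $|x| \leq \delta$ they have a bounded envelope whose support has $P$-measure $\lesssim \delta$. The Lindeberg condition holds since $n h / k \to \infty$. Theorems 2.11.22 and 2.14.1 of \citet{vdVW1996} thus show that
\[
W_n(s) = \frac{2 (\xi(hs) - \xi(0))}{d_0 h^2}
\]
converges weakly to $W$ on compact sets, and that $\E \sup_{|s| \leq T} |W_n(s)| \lesssim \sqrt{T}$ for $T \leq M/h$. The covariance of $W_n(s)$ and $\sqrt{n}(G_n(\alpha) - \alpha)$ is $O(\sqrt{h/k})$, and the variance of the latter tends to $\alpha(1 - \alpha)$. So the two converge jointly to independent limits.

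Now fix $y \in \mathbb{R}$ and put $t = hy$. By \eqref{eq:criterion}, $s_t / h$ minimizes $(s - y)^2 - W_n(s)$ over $|s| \leq M/h$, up to $o_p(1)$. By the maximal inequality and Markov's inequality, the probability that such a near minimizer lies in $2^j \leq |s| < 2^{j+1}$ is $O(2^{-3j/2})$. Thus, $s_t/h$ is tight. The argmax theorem \citep[Theorem 3.2.2]{vdVW1996} shows that it converges, jointly with $\sqrt{n}(G_n(\alpha) - \alpha)$, to the minimizer of $(s - y)^2 - W(s)$. This minimizer has the law of $y + \cZ$. The law of $\cZ$ is continuous and symmetric, so \eqref{eq:switch} gives, for all real $x$ and $y$,
\[
\Q \left( \frac{\sqrt{n} \, (G_n(\alpha) - \alpha)}{\sqrt{\alpha(1-\alpha)}} \leq x, \ \frac{e(0) - G}{h} \geq y \right) \longrightarrow \Pr(\cN \leq x) \, \Pr(\cZ \geq y).
\]
Since $(e(0) - G)/h = (\hK(u) - G_n(\alpha))/h_n$, the proof of Theorem \ref{thm:limit} is complete. \qed

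\end{document}
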